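# Social Learning with Uncertain Models in Large Networks: How Much Evidence Does Each Agent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with uncertain models, each of $m$ agents models a hypothesis from $R$ training samples, and the network accepts the hypothesis if its beliefs settle at a large value. On a fixed network with unlimited training data, both log-linear and DeGroot aggregation reject false hypotheses. We ask whether the amount of data that each agent needs depends on the number of agents. For the log-linear rule it does not. For the DeGroot rule, a large enough network accepts a false hypothesis with a belief of order $R^{K-1}$, where $K$ is the number of signal categories. On well-connected networks we prove a sharp threshold for rejection at $R=(K-1)\kappa^{-1}m\log m$, where $\kappa$ is an explicit function of a $\chi^2$ divergence and the Green function of the network. The fully connected network is asymptotically the worst of all networks. On rings and planar grids, evidence of order $\log m$ is necessary and sufficient. The proofs rest on an exact factorization of the uncertain likelihood update in reverse time.

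## I. Introduction

Non-Bayesian social learning describes agents who combine private signals with the beliefs of their neighbors in order to identify an unknown state. Hare, Uribe, Kaplan and Jadbabaie [1] extended the theory to agents who know their likelihood functions only through finite *prior evidence*. Their beliefs are not normalized across hypotheses. Each hypothesis is compared with a model of complete ignorance, and is accepted or rejected according to whether its belief ends up large or small.

Two aggregation rules are analyzed in [1]: the geometric (log-linear) average and the arithmetic (DeGroot) average. On a fixed network, both learn the truth when the evidence is infinite. In practice the evidence of each agent is limited, while more agents can be recruited. This raises a question about the opposite order of limits: *can adding honest, equally well trained agents make a network accept a hypothesis that each of them would reject alone?*

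For the DeGroot rule it can, and we determine how much evidence prevents it. On well-connected networks, and up to the scale at which rejection begins, the limiting belief in a false hypothesis satisfies
$$\log\mu_\infty\approx (K-1)\log R-\kappa\,\frac Rm .$$
The first term comes from the model of ignorance and is the same for every hypothesis. The second term is the penalty for being false, and averaging dilutes it. Rings and planar grids escape most of this dilution. As a result, the required evidence is of order $\log m$ on a two-dimensional grid, but of order $m\log m$ on a three-dimensional grid for hypotheses near the truth.

Section II reviews related work, and Section III states the model and the results. Section IV derives the reverse-time representation. Sections V, VI and VII treat general networks, well-connected networks and low-dimensional grids. Section VIII evaluates the formulas on an example, and Section IX concludes.

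**Notation:** Agents are indexed by $i,j$, categories by $k$, and times by $s,t$. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm and $\mathbf e_k$ for a coordinate vector. Positive constants $c,C$ may change between lines and never depend on $m$, $R$ or $t$. Terms $o(\cdot)$ are uniform in $i$ and $t$. The symbols $O_P,o_P$ denote orders in probability, and w.h.p. means with probability tending to one.

## II. Literature Review

### A. Non-Bayesian Social Learning

For known likelihoods and normalized beliefs, learning has been established for arithmetic averaging [2] and for broad classes of rules [3], [4]. Kayaalp et al. [5] compare the exponential rates of arithmetic and geometric averaging on a fixed network. They give the arithmetic rate in closed form for rank-one weights, as [1] does for the fully connected network. In these results, arithmetic averaging costs speed but reaches the correct conclusion.

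Uncertain models have been extended to time-varying directed graphs [6], Gaussian signals [7] and general parametric families [8], using geometric averaging. For the DeGroot rule with finite evidence, the closest result is the bound of [1] that its beliefs dominate the log-linear ones. That paper also observes a false hypothesis with belief above one in a simulation, and leaves the choice of a suitable test threshold open. We know of no earlier result on how the required evidence scales with the network. Corollary III.8 shows that on large networks a suitable threshold need not exist.

### B. Directed Polymers

After time reversal, the DeGroot belief resembles the partition function of a directed polymer, and we borrow several tools from that subject:

- the second-moment method [9];
- the link between the log-partition function and the overlap [10];
- size-biasing along a path [11];
- the Green-function quadratic form of Carmona and Hu [12], used in discrete time by Yoshida [13].

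Theorem III.7 is an analogue of very strong disorder in dimensions one [14] and two [15]. Its proof uses the standard fractional-moment coarse-graining, with a block estimate of the kind proved by Berger, Caravenna and Turchi [16]. They also find a transition at exponential spatial scales. Polymers on the complete graph are studied in [17].

These works assume weights that are independent in time. Here each weight depends on the agent's entire past, so we prove the estimates we need. The main new ingredients are the factorization in Lemma IV.1 and the sharp overlap asymptotics over times of order $m\log m$ in Section VI.

## III. Problem Formulation, Algorithms and Results

### A. Signals and Prior Evidence

Fix probability vectors $p,q$ on $\{1,\dots,K\}$ with positive entries, where $K\ge2$. The ground truth is $p$ and the hypothesis under test is $q$. Unless stated otherwise, $q\ne p$. Put
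$$\chi^2=\chi^2(q\|p)=\sum_k (q_k-p_k)^2/p_k .$$

Agent $i$ holds the counts $\mathbf r_i$ of $R$ draws from $q$, and observes signals $\omega_{i1},\omega_{i2},\dots$ with law $p$. All draws are independent. Let $n_{ikt}$ count category $k$ among the agent's first $t$ signals. The uncertain likelihood update of [1, Sec. V] is
$$\ell_{it}=\frac{(r_{ik}+n_{ikt})(t+K-1)}{(R+t+K-1)\,n_{ikt}},\qquad k=\omega_{it}. \tag{1}$$
By [1, Sec. IV], almost surely,
$$\prod_{t\ge1}\ell_{it}=\widetilde\Lambda_i:=N_R\,\frac{R!}{\prod_k r_{ik}!}\prod_kp_k^{r_{ik}},\qquad N_R=\binom{R+K-1}{K-1}. \tag{2}$$

### B. The Two Learning Rules

The DeGroot rule with weight matrix $\mathbf A$ is
$$\mu_{it}=\ell_{it}\sum_j[\mathbf A]_{ij}\,\mu_{j,t-1},\qquad \mu_{i0}=1 .$$
Its beliefs have a common limit $\mu_\infty$ (Lemma IV.2).

The log-linear rule uses the weighted geometric mean, and its beliefs converge to $\prod_i\widetilde\Lambda_i^{1/m}$ [1]. By the standard bound on multinomial probabilities and convexity,
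$$\prod_i\widetilde\Lambda_i^{1/m}\le N_R\,e^{-R\,D_{KL}(\bar q\|p)},\qquad \bar q=\frac1{mR}\sum_i\mathbf r_i . \tag{3}$$
So the evidence needed by the log-linear rule does not grow with $m$.

### C. Assumptions and Definitions

We consider sequences of networks with $m\to\infty$ and $R\to\infty$, at arbitrary relative speeds. The hypothesis is *accepted* if $\mu_\infty\to\infty$ in probability, and *rejected* if $\mu_\infty\to0$ in probability. The first assumption is always in force.

**Assumption III.1.** The matrix $\mathbf A$ is symmetric, stochastic, irreducible and aperiodic.

Let $\lambda<1$ be the largest modulus of a nontrivial eigenvalue, and put $h=1/(1-\lambda^2)$. The next assumption excludes small groups that almost never listen to anyone else.

**Assumption III.2.** There is a constant $C_0$ such that $[\mathbf A^n]_{ii}\le C_0\big((n+1)^{-1/2}+1/m\big)$ for all $i$ and $n\ge0$.

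**Assumption III.3 (well-connected networks).** There are $\alpha\in(0,1)$ and $G\in[0,\infty)$ such that $h\le m^{1-\alpha}$ for large $m$ and, uniformly in $i$,
$$G_i:=\sum_{n\ge1}\Big([\mathbf A^{2n}]_{ii}-\frac1m\Big)\longrightarrow G .$$

The fully connected network $\mathbf A=\frac1m\mathbf{11}'$ satisfies Assumption III.3 with $G=0$.

By the *$d$-dimensional grid* we mean the discrete torus with equal sides, self-weight $1/2$, and weight $1/(4d)$ on each neighbor. Its eigenvalues are $\lambda(z)=\frac12+\frac1{2d}\sum_l\cos 2\pi z_l$, where $z$ ranges over a regular mesh in $[0,1)^d$. For $d\ge3$ it satisfies Assumption III.3, with $h=O(m^{2/d})$ and $G=\int\lambda(z)^2/(1-\lambda(z)^2)\,dz$.

**Lemma III.4.** Assumption III.2 follows from Assumption III.3. It also holds if all nonzero weights are at least a fixed $\eta_0>0$.

*Proof.* By the spectral theorem, $[\mathbf A^{2n+1}]_{ii}\le P:=[\mathbf A^{2n}]_{ii}$, and $P-1/m$ is nonnegative and nonincreasing in $n$. Hence $P\le1/m+G_i/n$, which gives the first claim.

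For the second, let $\mathbf z=\mathbf A^{2n}\mathbf e_i$, a probability vector with $z_i=P$. Since $u^n(1-u)\le1/(n+1)$ on $[0,1]$,
$$\sum_{j<l}[\mathbf A^2]_{jl}(z_j-z_l)^2=\mathbf z'(\mathbf I-\mathbf A^2)\mathbf z\le \frac P{n+1}.$$
If $P>2/m$, the connected graph of $\mathbf A^2$ contains a path of at most $2/P$ edges from $i$ to some $j$ with $z_j<P/2$. By Cauchy–Schwarz the left side is then at least $\eta_0^2P^3/8$. So $P^2\le 8\eta_0^{-2}/(n+1)$. ∎

### D. Main Results

The first theorem bounds the required evidence on general networks.

**Theorem III.5.** Fix $\epsilon\in(0,1)$.

(a) Under Assumption III.2, if $R\le(1-\epsilon)\chi^{-2}\log m$, then $\log\mu_\infty=(K-1)\log R+O_P(1)$. In particular, the false hypothesis is accepted.

(b) On every sequence of networks, if $R\ge(1+\epsilon)\,2(K-1)\chi^{-2}\,m\log m$, the false hypothesis is rejected.

Since $R$ may grow arbitrarily slowly, part (a) also covers fixed evidence. For any test threshold and any large enough fixed $R$, all sufficiently large networks satisfying Assumption III.2 exceed the threshold with probability close to one.

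The next two theorems show that both orders are attained.

**Theorem III.6.** Let Assumption III.3 hold.

(a) Suppose $\chi^2G<1$, and define
$$\kappa=\frac{\chi^2}2\int_0^1\frac{da}{1-\chi^2Ga^2}=\frac{\chi}{2\sqrt G}\operatorname{artanh}\big(\chi\sqrt G\big),$$
with $\kappa=\chi^2/2$ when $G=0$. For $R=O(m\log m)$,
$$\log\mu_\infty=(K-1)\log R-\kappa\frac Rm+o_P\Big(\frac Rm\Big)+O_P(1). \tag{4}$$
With $R^*=(K-1)\kappa^{-1}m\log m$ and any fixed $\epsilon>0$, the false hypothesis is accepted if $R\le(1-\epsilon)R^*$ and rejected if $R\ge(1+\epsilon)R^*$.

(b) If $\chi^2G\ge1$, it is rejected whenever $R\ge\epsilon\, m\log m$ for some fixed $\epsilon>0$.

Taking $G=0$ shows that the constant in Theorem III.5(b) is optimal. To leading order, no network needs more evidence than the fully connected one.

**Theorem III.7.** On grids of dimension $d\in\{1,2\}$, there is $C_1=C_1(p,q)$ such that the false hypothesis is rejected if $R\ge C_1\log m$.

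Together with Theorem III.5(a) and Lemma III.4, this makes $\log m$ the exact order on these grids. Finally, raising the test threshold does not repair the failure.

**Corollary III.8.** Let $\mathbf A=\frac1m\mathbf{11}'$ and $R=o(m)$. For every positive $q$, including $q=p$,
$$\frac{\mu_\infty}{N_R}\overset P\longrightarrow\Psi(q):=\prod_{t\ge1}\Big(1-\sum_kq_k(1-p_k)^t\Big)>0 .$$
If $q$ is obtained from $p$ by moving mass from a less likely category to a more likely one, then $\Psi(q)>\Psi(p)$. The network then believes the false hypothesis more than the true one, w.h.p.

## IV. Uncertain Models in Reverse Time

### A. Factorization of the Update

Put $\hat p_{it}=\mathbf n_{it}/t$, $\hat q_i=\mathbf r_i/R$ and
$$a_t=\frac R{R+t},\qquad c_t=\frac{(R+t)(t+K-1)}{t\,(R+t+K-1)},\qquad x_{it}=1+a_t\Big(\frac{\hat q_{ik}}{\hat p_{ikt}}-1\Big),\quad k=\omega_{it}.$$
Let $\mathcal G_t$ be generated by all the evidence, all histograms at time $t$, and all signals after time $t$. These $\sigma$-fields grow as $t$ decreases, and $x_{it}$ is $\mathcal G_{t-1}$-measurable. All martingales below run in decreasing time. We write $E_t=E[\,\cdot\mid\mathcal G_t]$.

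**Lemma IV.1.** We have
$$\ell_{it}=c_tx_{it},\qquad \prod_{t\ge1}c_t=N_R,\qquad x_{it}\ge\max\big(1-a_t,\ \min_k\hat q_{ik}\big).$$
Given $\mathcal G_t$, the variables $x_{1t},\dots,x_{mt}$ are independent and $E_tx_{it}\le1$. If $\hat p_{it}$ has positive entries, then $x_{it}$ has conditional mean one and conditional variance $a_t^2\chi^2(\hat q_i\|\hat p_{it})$.

*Proof.* The factorization is a rearrangement of (1), and the lower bounds follow from $\hat p_{ikt}\le1$. Also
$$\prod_{t\le T}c_t=N_R\binom{T+K-1}{K-1}\Big/\binom{R+T+K-1}{K-1}\longrightarrow N_R .$$
By exchangeability, given $\mathcal G_t$ the signals $\omega_{it}$ are independent with laws $\hat p_{it}$. Hence $E_tx_{it}=1-a_t\sum_{k:\,n_{ikt}=0}\hat q_{ik}$, and the variance formula follows in the same way. ∎

Thus, in reverse time, the update is a factor common to all hypotheses times a noise whose mean is one once every category has been seen.

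**Lemma IV.2.** For fixed $m$ and $R$, all $\mu_{it}$ converge a.s. to a common $\mu_\infty\in(0,\infty)$.

*Proof.* In this proof, constants may be random and may depend on $m$ and $R$. Almost surely $\ell_{it}=1+O(1/t)$. Let $\bar\mu_t$ be the average belief and $\mathbf y_t=\boldsymbol\mu_t/\bar\mu_t-\mathbf 1$. The vector $\mathbf y_t$ is bounded, is orthogonal to $\mathbf 1$, and satisfies $\mathbf y_t=\mathbf A\mathbf y_{t-1}+O(1/t)$. Since $\lambda<1$, it follows that $\mathbf y_t=O(1/t)$. Therefore
$$\frac{\bar\mu_t}{\bar\mu_{t-1}}=\frac1m\sum_i\ell_{it}+O(t^{-2})=\big(1+O(t^{-2})\big)\prod_i\ell_{it}^{1/m},$$
and (2) completes the proof. ∎

For a horizon $T$, let $X_T,X_{T-1},\dots$ be the random walk with transition matrix $\mathbf A$ and uniform $X_T$. Write $E_X$ for the average over this walk, and set
$$W_t=E_X\prod_{s=t+1}^Tx_{X_ss}.$$
Expanding the DeGroot rule gives $\bar\mu_T=W_0\prod_{t\le T}c_t$. By the two lemmas, we can choose a deterministic $T\ge mR^2$ for each network so that
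$$\mu_\infty=(1+o_P(1))\,N_RW_0,\qquad \log N_R=(K-1)\log R+O(1). \tag{5}$$
Moreover, $W_t$ is a positive supermartingale. So for any deterministic $t$,
$$W_0=O_P(W_t). \tag{6}$$

### B. The Regularized Process

Fix a small $\delta\le\frac12\min_k\min(p_k,q_k)$. Call $(i,t)$ *regular* if $\|\hat p_{it}-p\|_\infty\le\delta$ and, in case $t\le R^2$, also $\|\hat q_i-q\|_\infty\le\delta$. Let $\xi_{it}=x_{it}-1$ for regular pairs, and $\xi_{it}=0$ otherwise.

Given $\mathcal G_t$, the $\xi_{it}$ are independent and centered, with
$$|\xi_{it}|\le Ca_t,\qquad 1+\xi_{it}\ge c .$$
Let $\sigma_{it}^2=E_t\xi_{it}^2$. Given $\eta>0$, a small enough $\delta$ ensures $\sigma_{it}^2\le\bar\sigma_t^2$, where $\bar\sigma^2_t=(\chi^2+\eta)a_t^2$ for $t\le R^2$ and $\bar\sigma^2_t=Ca_t^2$ for $t>R^2$. For large $R$ this gives
$$\max_t\bar\sigma_t^2\le\chi^2+\eta,\qquad B:=\sum_t\bar\sigma_t^2\le(\chi^2+\eta)R+C. \tag{7}$$

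Define
$$\mathbf v_T=\mathbf 1/m,\qquad\mathbf v_{t-1}=\mathbf A\big((\mathbf 1+\boldsymbol\xi_t)\circ\mathbf v_t\big),\qquad Z_t=\mathbf 1'\mathbf v_t. \tag{8}$$
Then $Z_t=E_X\prod_{s=t+1}^T(1+\xi_{X_ss})$ is a martingale with mean one. Put
$$\mathbf w_t=\mathbf v_t/Z_t,\qquad I_t=\|\mathbf w_t\|^2\ge1/m,\qquad Y_t=\mathbf w_t'\boldsymbol\xi_t,$$
so that $Z_{t-1}=Z_t(1+Y_t)$. We call $I_t$ the *overlap*.

We use the Dubins–Savage inequality [18]. If $M$ is a square-integrable martingale started at zero, with predictable variation $\langle M\rangle$, then for $y,z>0$,
$$P\big(|M|\ge y+z\langle M\rangle\text{ at some time}\big)\le\frac2{1+yz}. \tag{9}$$

**Lemma IV.3.** Let $d_t=-E_t\log(1+Y_t)$ and $\nu_t=\sum_i\sigma_{it}^2w_{it}^2$. Then
$$c\nu_t\le d_t\le C\nu_t,\qquad d_t=\tfrac12\nu_t+O(a_t^2I_t^{3/2}).$$
For deterministic $t<t'$, let $D=\sum_{s=t+1}^{t'}d_s$. For each fixed $\epsilon>0$,
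$$|\log(Z_t/Z_{t'})+D|\le\epsilon D+O_P(1).$$
If $D\to0$ in probability, then $Z_t/Z_{t'}\to1$ in probability.

*Proof.* We have $E_tY_t=0$, $E_tY_t^2=\nu_t$, $E_tY_t^4\le Ca_t^4I_t^2$ and $c\le1+Y_t\le C$. On this range, $y-\log(1+y)$ is comparable to $y^2$ and equals $y^2/2+O(|y|^3)$. This gives the bounds on $d_t$. The quantity $\log(Z_t/Z_{t'})+D$ is a martingale with predictable variation at most $CD$, so (9) gives the rest. ∎

Let $\tau=\lceil\log^2m\rceil$. Let $\mathcal E\in\mathcal G_\tau$ be the event that $\|\hat q_i-q\|_\infty$ and $\|\hat p_{it}-p\|_\infty$ are at most $(\log m)^{-1/4}$ for all $i$ and all $t\ge\tau$. If $R\ge\sqrt m$, then $\mathcal E$ holds w.h.p. by Hoeffding's inequality. On $\mathcal E$, for large $m$,
$$W_\tau=Z_\tau,\qquad\sigma_{it}^2=(1+o(1))\chi^2a_t^2\quad(t\ge\tau). \tag{10}$$

### C. The Effect of the First Observations

At early times many histograms are far from $p$. The next lemma shows that they change the belief only by a bounded factor.

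**Lemma IV.4.** Let Assumption III.2 hold and $R\le m^2$. Here $q=p$ is allowed.

(a) If $\operatorname{Var}Z_0\to0$, then $\log W_0=O_P(1)$, and $\limsup E|W_{t_0}-1|\le C/t_0$ for each fixed $t_0\ge2$.

(b) If $R\ge\sqrt m$ and $\sum_{t\le\tau}I_t\to0$ in probability, then $\log W_0=\log Z_\tau+O_P(1)$.

*Proof.* Take $t_1=T$ in (a) and $t_1=\tau$ in (b). Condition on $\mathcal G_{t_1}$, and suppose $\max_i\|\hat p_{it_1}-p\|_\infty\le\delta/3$, which holds w.h.p. Start the walk from $X_{t_1}\sim\mathbf w_{t_1}$ and give each path the weight
$$\Pi=\prod_{t_0<s\le t_1}(1+\xi_{X_ss}),\qquad\text{so that } E_X\Pi=Z_{t_0}/Z_{t_1}.$$
Let $L$ be the contribution to $E_X\Pi$ of the paths with $\|\hat p_{X_tt}-p\|_\infty>\delta$ for some $t\in(t_0,t_1]$. We claim that
$$E_{t_1}L\le C/t_0+CR/m^4. \tag{11}$$

Fix a path, and let $\mathbb Q$ be the probability measure with density $\Pi$. Under $\mathbb Q$, given $\mathcal G_s$, the signal $\omega_{is}$ has law $(1-a_s)\hat p_{is}+a_s\hat q_i$ if $i=X_s$ and $(i,s)$ is regular. Otherwise it has law $\hat p_{is}$. Now
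$$\hat p_{i,s-1}-\hat p_{is}=\frac{\hat p_{is}-\mathbf e_{\omega_{is}}}{s-1}.$$
So for $i=X_t$, each coordinate of $\hat p_{it}-\hat p_{it_1}$ is a martingale plus a drift. The martingale increments have ranges at most $1/(s-1)$. The drift is at most, in absolute value,
$$\Gamma_t=\sum_{s=t+1}^{t_1}\beta_s\mathbf 1\{X_s=X_t\},\qquad\beta_s=\frac{a_s}{s-1}.$$
The Azuma–Hoeffding inequality gives
$$\mathbb Q\big(\|\hat p_{X_tt}-p\|_\infty>\delta\big)\le2Ke^{-\delta^2t/9}+(3\Gamma_t/\delta)^4 .$$

Next we average over the path. Order the four times in $\Gamma_t^4$, and use the Markov property, the monotonicity of $\beta_s$ and Assumption III.2. This yields
$$E_X\Gamma_t^4\le24\Big(\sum_{n\ge0}\beta_{t+n}\max_i[\mathbf A^n]_{ii}\Big)^4\le C\Big(\frac1{\sqrt t}+\frac{\log(1+R/t)}m\Big)^4 .$$
Since $\sum_t\log^4(1+R/t)\le CR$, summing over $t>t_0$ proves (11).

(a) Let $L'$ be the contribution of the paths that visit, at some time $t\le R^2$, an agent with $\|\hat q_i-q\|_\infty>\delta$. Each $\Pi$ has mean one given the evidence, so $EL'\le2KR^2e^{-2\delta^2R}\to0$. Along any path counted in neither $L$ nor $L'$, we have $x=1+\xi$ at times above $t_0$, and $x\ge c$ at the remaining times. Hence
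$$W_{t_0}\ge Z_{t_0}-L-L',\qquad W_0\ge c^{t_0}(Z_{t_0}-L-L').$$
Here $Z_{t_0}\to1$ in $L^2$. By (11), $\limsup P(W_0<c^{t_0}/2)\le C/t_0$. Together with $EW_0\le1$, this gives $\log W_0=O_P(1)$. Since $EW_{t_0}\le 1$, we also get $E|W_{t_0}-1|\le2E(1-W_{t_0})_+\le C/t_0+o(1)$.

(b) On $\mathcal E$, the same argument gives $W_0\ge c^{t_0}Z_\tau(Z_{t_0}/Z_\tau-L)$. By Lemma IV.3, $Z_{t_0}/Z_\tau\to1$ in probability. The lower bound now follows from (11), and the upper bound from (6) and (10). ∎

## V. Acceptance and Rejection on General Networks

*Proof of Theorem III.5.* (a) Let $X,X'$ be independent copies of the walk, and put $\mathcal N=\sum_t\bar\sigma_t^2\mathbf 1\{X_t=X'_t\}$. Successive conditioning gives $EZ_0^2\le Ee^{\mathcal N}$. We have $0\le\mathcal N\le B$ and $E\mathcal N\le B/m$. So by convexity,
$$\operatorname{Var}Z_0\le (e^B-1)/m .$$
By (7), this tends to zero if $\eta$ is small enough. Apply Lemma IV.4(a) and (5).

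(b) Work on $\mathcal E$ and let $t>\tau$. If $I_t\le m^{-1/2}$, Lemma IV.3 and (10) give $d_t=(1+o(1))\chi^2a_t^2I_t/2$. Otherwise they give $d_t\ge ca_t^2m^{-1/2}$. In both cases $d_t\ge(1-o(1))\chi^2a_t^2/(2m)$.

Since $\sum_{\tau<t\le T}a_t^2\sim R$, Lemma IV.3, (5), (6) and (10) imply
$$\log\mu_\infty\le(K-1)\log R-(1-o_P(1))\frac{\chi^2R}{2m}+O_P(1).$$
As $\log R=\log m+o(R/m)$, the right side tends to $-\infty$. ∎

On well-connected networks, the variance stays small over a much longer range of $R$.

**Lemma V.1.** Let Assumption III.3 hold, with $\chi^2G<1$ and $R=o(m)$. Then $\operatorname{Var}Z_0\to0$ for small enough $\delta$. Here $q=p$ is allowed.

*Proof.* By (8), $\mathbf v_t=\mathbf 1/m+\sum_{s>t}\mathbf A^{s-t}(\boldsymbol\xi_s\circ\mathbf v_s)$, and these terms are orthogonal in $L^2$. With $\Sigma_{is}=E[\sigma_{is}^2v_{is}^2]$, this gives
$$E\|\mathbf v_t\|^2=\frac1m+\sum_{s>t}\sum_i\Sigma_{is}[\mathbf A^{2(s-t)}]_{ii}.$$
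The variance is $\Sigma=\sum_{i,s}\Sigma_{is}\le\sum_t\bar\sigma_t^2E\|\mathbf v_t\|^2$. By (7),
$$\Sigma\le\frac Bm+\Sigma\Big(\frac Bm+(\chi^2+\eta)\max_iG_i\Big).$$
For small $\eta$ the bracket stays bounded below one, and $B/m\to0$. ∎

*Proof of Corollary III.8.* On this network, $W_0=W_{t_0}\prod_{t\le t_0}\frac1m\sum_ix_{it}$. For fixed $t$, the $x_{it}$ are i.i.d., bounded by $t$, and have mean $1-a_t\sum_kq_k(1-p_k)^t$, where $a_t\to1$. Apply the law of large numbers to these $t_0$ factors. Then let $t_0\to\infty$, using Lemmas V.1 and IV.4(a) and (5). Moving mass to a more likely category strictly increases every factor of $\Psi$. ∎

## VI. The Sharp Threshold on Well-Connected Networks

When $R$ is much larger than $m$, the variance no longer determines the belief. By Lemma IV.3, we must instead compute the cumulative overlap. We begin with three lemmas.

### A. A Balance Equation for the Overlap

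For $n\in\mathbb N\cup\{\infty\}$, consider the positive semidefinite matrix
$$\mathbf H=\sum_{j=1}^n\Big(\mathbf A^{2j}-\frac1m\mathbf{11}'\Big).$$
We use it only when its diagonal is bounded, and constants may depend on that bound. Define
$$V_t=\sum_{j=0}^{n-1}\Big(\|\mathbf A^j\mathbf w_t\|^2-\frac1m\Big),\qquad J_t=\|\mathbf A^n\mathbf w_t\|^2,\qquad g_t=\sum_i[\mathbf H]_{ii}\sigma_{it}^2w_{it}^2,$$
with $J_t=1/m$ if $n=\infty$. Then $V_t\le C$, $g_t\le Ca_t^2I_t$, and
$$\frac1m\le J_t\le I_t\le V_t+\frac1m\le\min(n,h)\,I_t. \tag{12}$$

**Lemma VI.1.** We have $V_{t-1}-V_t=J_t-I_t+\Delta_t$, where
$$E_t\Delta_t=g_t+O\big(a_t^2I_t\sqrt{V_t+1/m}\big),\qquad E_t\Delta_t^2=O\big(a_t^2I_t(V_t+1/m)\big).$$

*Proof.* Drop the index $t$, and put
$$F=\mathbf w'\mathbf H\mathbf w,\qquad P=(\mathbf w\circ\boldsymbol\xi)'\mathbf H\mathbf w,\qquad Q=(\mathbf w\circ\boldsymbol\xi)'\mathbf H(\mathbf w\circ\boldsymbol\xi).$$
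Then $F=V-I+J\le V$, and by (8), $V_{t-1}=(F+2P+Q)/(1+Y)^2$. Since $c\le 1+Y\le C$,
$$\Delta=V_{t-1}-F=Q+2P-2FY+O\big(FY^2+|PY|+Q|Y|\big),$$
and also $|\Delta|\le C(Q+|P|+F|Y|)$.

We have $E_tQ=g$ and $E_tP=E_tY=0$. Positive semidefiniteness gives $|[\mathbf H]_{ij}|\le C$ and $(\mathbf H\mathbf w)_i^2\le CF$. By conditional independence,
$$E_tY^2\le Ca^2I,\qquad E_tP^2\le Ca^2IF,\qquad E_tQ^2\le Ca^4I^2.$$
Both claims follow from Cauchy–Schwarz and (12). ∎

We apply this lemma to powers of $V_t$, using the following consequence of Bernoulli's inequality:
$$\big|(1+y)^{1+\gamma}-1-(1+\gamma)y\big|\le|\gamma|y^2\qquad(y>-1,\ |\gamma|\le1). \tag{13}$$
A power slightly below one suppresses the error terms.

**Lemma VI.2.** Let $\zeta\to0$ with $\zeta\ge1/m$. There are weights $\psi_t\in[0,1]$, equal to $1-o(1)$ whenever $V_t\le\zeta$, with the following property. For every deterministic time interval and every deterministic monotone sequence $0\le\varphi_t\le Ca_t^2$ on it,
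$$\sum_t\varphi_t\psi_t(J_t-I_t+g_t)=o_P(1+S),\qquad S=\sum_ta_t^2I_t,$$
where both sums run over the interval.

*Proof.* Put
$$\gamma=-(\log(1/\zeta))^{-1/2},\qquad U_t=V_t+\zeta,\qquad\psi_t=(U_t/\zeta)^\gamma,\qquad f_t=\psi_tU_t .$$
If $V_t\le\zeta$, then $\psi_t\ge2^\gamma=1-o(1)$. In all cases $\psi_t\sqrt{U_t}\le C\zeta^{|\gamma|}=o(1)$, and so $f_t=o(1)$.

By Lemma VI.1 and (12), $E_t(U_{t-1}-U_t)^2\le CI_tU_t$. Applying (13) with $y=U_{t-1}/U_t-1$ gives
$$E_t[f_{t-1}-f_t]=\psi_t(J_t-I_t+g_t)+O\big((|\gamma|+\psi_t\sqrt{U_t})I_t\big),$$
and the error is $o(I_t)$.

Since $|(1+y)^{1+\gamma}-1|\le|y|$, the conditional variance of $f_{t-1}$ is at most $C\psi_t^2U_tI_t=o(I_t)$. By (9), the martingale part of $\sum_t\varphi_t(f_{t-1}-f_t)$ is therefore $o_P(1+S)$. The sum itself is $o(1)$, by summation by parts. ∎

A power slightly above one shows that $V_t$ stays small.

**Lemma VI.3.** Let Assumption III.3 hold, with $\chi^2G<1$, $R=O(m\log m)$ and $n=\infty$. For small enough $\delta$ there is $\alpha'\in(0,\alpha)$ such that $\max_tV_t\le m^{-\alpha'}$ w.h.p.

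*Proof.* By (7), we may assume $g_t\le\rho I_t$ for a constant $\rho<1$. Let $U_t=V_t+1/m$, let $\gamma\in(0,1)$ be a constant, and put $\alpha'=\alpha\gamma/4$. When $U_t\le m^{-\alpha'}$ and $m$ is large, Lemma VI.1, (12) and (13) give
$$E_t\big[U_{t-1}^{1+\gamma}-U_t^{1+\gamma}\big]\le U_t^\gamma\Big[-(1-\gamma)\Big(I_t-\frac1m\Big)+g_t+C\gamma a_t^2I_t\Big],$$
where $C$ does not depend on $\gamma$.

Choose $\gamma$ so that $\rho+C\gamma<1-\gamma$. The bracket can then be positive only if $I_t=O(1/m)$. In that case it is $O(a_t^2/m)$, and $U_t\le hI_t=O(m^{-\alpha})$. So the drift is at most $Cm^{-1-\alpha\gamma}a_t^2$.

Stop the process when $U_t$ first exceeds $m^{-\alpha'}$. Since $U_T=1/m$ and $\sum_ta_t^2\le R$, Markov's inequality gives
$$P\big(\max_tU_t>m^{-\alpha'}\big)\le m^{\alpha'(1+\gamma)}\big(m^{-1-\gamma}+Cm^{-\alpha\gamma}R/m\big)\to0 .\qquad∎$$

### B. Proof of Theorem III.6

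By passing to subsequences, we may treat ranges of $R$ separately. If $R\le\sqrt m$ and $\chi^2G<1$, then (4) follows from Lemmas V.1 and IV.4(a) and (5). Values of $R$ above a large multiple of $m\log m$ are covered by Theorem III.5(b). So assume $\sqrt m\le R=O(m\log m)$.

Apply Lemma VI.2 on $(\tau,T]$ with $n=\infty$ and $\zeta=m^{-\alpha'}$. In case (a), $\alpha'$ comes from Lemma VI.3. In case (b), take $\alpha'=\alpha/2$.

If $V_t>\zeta$, then $I_t>m^{\alpha-\alpha'-1}$ by (12). Hence $\psi_t/m=1/m+o(I_t)$, whether or not $V_t\le\zeta$. On $\mathcal E$ we also have $g_t=\chi^2Ga_t^2I_t+o(I_t)$. The lemma becomes
$$\frac1m\sum_t\varphi_t=\sum_t\varphi_t\psi_t\,(1-\chi^2Ga_t^2)\,I_t+o_P(1+S). \tag{14}$$
We take $\varphi_t=a_t^2\phi(a_t)$ with $\phi$ positive, continuous and nondecreasing on $[0,1]$. Since $a_t-a_{t+1}=a_ta_{t+1}/R$, the left side of (14) is asymptotic to $(R/m)\int_0^1\phi$.

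(a) Choose $\phi(a)=1/(1-\chi^2Ga^2)$. By Lemma VI.3, w.h.p. every $\psi_t$ is $1-o(1)$. So (14) gives
$$S=\frac{2\kappa}{\chi^2}\frac Rm+o_P\Big(1+\frac Rm\Big).$$
On the same event $\max_tI_t\le2m^{-\alpha'}$. Lemma IV.3 and (10) then give $\sum_{t>\tau}d_t=(1+o_P(1))\chi^2S/2$, and hence
$$\log Z_\tau=-\kappa R/m+o_P(R/m)+O_P(1).$$
Also $\sum_{t\le\tau}I_t=O(\tau m^{-\alpha'})\to0$ w.h.p. Lemma IV.4(b) and (5) now prove (4).

For $R\le m$, the right side of (4) tends to $+\infty$. For $m\le R=O(m\log m)$ we have $\log R\sim\log m$, and the threshold $R^*$ follows.

(b) Choose $\phi(a)=1/\big((1-\chi^2Ga^2)_++\epsilon'\big)$ with $\epsilon'>0$. The right side of (14) is then at most $S+o_P(1+S)$. Since $\chi^2G\ge1$, we have $\int_0^1\phi\to\infty$ as $\epsilon'\downarrow0$. Thus $mS/R\to\infty$ in probability.

By Lemma IV.3, (5), (6) and (10), $\log\mu_\infty\le(K-1)\log R-cS+O_P(1)$. This tends to $-\infty$, because $R/m\ge\epsilon\log m$. ∎

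## VII. Learning on Rings and Planar Grids

Let $d\le2$. We use only the times in $(R,2R]$, where $a_t\ge1/3$. Choose $\delta$ so that regular pairs at these times have $\sigma_{it}^2\ge\chi^2/10$.

Let $\mathcal E_t\in\mathcal G_t$ be the event that $\|\hat q_i-q\|_\infty\le\delta/2$ and $\|\hat p_{it}-p\|_\infty\le\delta/2$ for all $i$. Lemmas IV.3, VI.1 and VI.2 use only one-step conditional estimates. They therefore remain valid, given $\mathcal G_t$, when (8) is restarted at time $t$ from any probability vector.

**Lemma VII.1.** For each $\epsilon>0$ there are integers $b$ and $m_0$ with the following property. Let $m,R\ge m_0$ and $R+b^2\le t\le2R$. Restart (8) at time $t$ from a probability vector supported in a box of side at most $2b$. Then $E_t\sqrt{Z_{t-b^2}}\le\epsilon$ on $\mathcal E_t$.

*Proof.* Suppose not. Then there is a sequence of counterexamples with $b\to\infty$ and $m,R\ge b^{10}$. We work under the corresponding conditional laws. Empirical frequencies move by at most $1/R$ per step, so all pairs in the block $(t-b^2,t]$ are regular.

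The lazy walk on $\mathbb Z^d$ is recurrent. We can therefore fix $n$ so that $[\mathbf H]_{ii}\ge20/\chi^2$ for large $m$. Then $g_s\ge 2I_s$, and so $J_s-I_s+g_s\ge I_s$.

Apply Lemma VI.2 on the block, with $\zeta=1/b$ and $\varphi_s=1$. If $V_s\le\zeta$, then $\psi_sI_s=I_s-o(I_s)$. If $V_s>\zeta$, then $I_s\ge1/(nb)$, so $b^{-2}=o(I_s)$. Consequently,
$$\sum_s\min(I_s,b^{-2})=o_P(1+S). \tag{15}$$

Fix $y\in(0,1)$ and $z\ge1$. Let $\mathcal B$ be the set of agents within $\ell^\infty$-distance $zb$ of the box. Because $d\le2$, we have $|\mathcal B|\le(2z+2)^2b^2$. Let $L_s$ be the contribution to $Z_s$ of the paths that have left $\mathcal B$. It is a nonnegative submartingale, and its mean is at most $4e^{-z^2/2}$ by Hoeffding's maximal inequality.

Consider the event $\{\min_sZ_s\ge y,\ \max_sL_s\le y/2\}$. On it, $\mathbf w_s(\mathcal B)\ge1/2$, so $I_s\ge1/(4|\mathcal B|)$ throughout the block. The left side of (15) is then bounded below by a positive constant. So on this event, $S$ exceeds any fixed bound, up to vanishing probability. But Lemma IV.3 gives $\log Z_{t-b^2}\le-cS+O_P(1)$, which is incompatible with $Z_{t-b^2}\ge y$. The event therefore has vanishing probability.

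By Doob's inequality, $\limsup P(\min_sZ_s\ge y)\le8e^{-z^2/2}/y$. Letting $z\to\infty$ shows that this probability tends to zero. Optional stopping at the first time $Z_s<y$, together with Cauchy–Schwarz, gives
$$E_t\sqrt{Z_{t-b^2}}\le\sqrt y+P\big(\min_sZ_s\ge y\big)^{1/2}=\sqrt y+o(1).$$
Taking $y<\epsilon^2$ gives a contradiction. ∎

*Proof of Theorem III.7.* Partition the grid into boxes $\mathcal C$ with sides between $b$ and $2b$, and put $\Phi_t=\sum_{\mathcal C}\sqrt{\mathbf v_t(\mathcal C)}$.

Suppose first that $\mathbf v_t$ is a probability vector supported in one box. At most $C(j+1)^2$ boxes lie at distance in $[jb,(j+1)b)$ from it. After $b^2$ steps, each of these has expected mass at most $4e^{-j^2/2}$. So on $\mathcal E_t$, Lemma VII.1 gives
$$E_t\Phi_{t-b^2}\le C\sum_{j\ge0}(j+1)^2\min\big(\epsilon,2e^{-j^2/4}\big).$$
The constant does not depend on $b$. Fix $\epsilon$ so that this bound is at most $1/2$, and then fix $b$. By the linearity of (8) and the subadditivity of the square root, $E_t\Phi_{t-b^2}\le\Phi_t/2$ on $\mathcal E_t$ for every nonnegative $\mathbf v_t$.

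If $R\ge C_1\log m$ with $C_1$ large, then w.h.p. $\mathcal E_t$ holds for all $t\ge R$, and so $W_t=Z_t$ at those times. Note also that $\sqrt{Z_t}\le\Phi_t\le\sqrt{mZ_t}$. Iterating over $\lfloor R/b^2\rfloor$ blocks from time $2R$, and using (5) and (6), we obtain
$$\mu_\infty=O_P\big(R^{K-1}\,m\,4^{-R/b^2}\big).$$
This tends to zero if $C_1$ is large enough. ∎

## VIII. Numerical Illustration

We evaluate the formulas for the three false hypotheses simulated in [1], where $p=(0.6,0.4)$. The third column gives a value of $R$ that makes (3) smaller than one as $m\to\infty$. The last two columns give the leading-order DeGroot threshold on the fully connected network. They are evaluations of the asymptotic formula, not simulations.

| $q$ | $\chi^2$ | Log-linear: sufficient $R$ | DeGroot: $R^*$ | $R^*$ at $m=10^4$ |
|---|---|---|---|---|
| $(0.55,0.45)$ | $1/96$ | $1500$ | $192\,m\log m$ | $1.8\times10^7$ |
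| $(0.5,0.5)$ | $1/24$ | $300$ | $48\,m\log m$ | $4.4\times10^6$ |
| $(0.4,0.6)$ | $1/6$ | $50$ | $12\,m\log m$ | $1.1\times10^6$ |

For $1\ll R\ll m$, Corollary III.8 gives a limiting belief of about $0.30R$ in the ground truth, and about $0.41R$ in the false hypothesis $q=(0.9,0.1)$.

## IX. Conclusion

With uncertain models, the choice between arithmetic and geometric averaging affects the conclusion that a large network reaches. Arithmetic averaging retains the factor $N_R$ that the model of ignorance grants to every hypothesis, and it dilutes the fluctuations that would expose a false one. Evidence of order $m\log m$ per agent always suffices. We found the exact constant in the worst case, and on well-connected networks when $\chi^2G<1$. On rings and planar grids the correct order is $\log m$.

Three questions remain open: the exact order when $\chi^2G\ge1$, which we have only placed between $\log m$ and $o(m\log m)$; the sharp constant in dimensions one and two; and the extension to agents with different signal laws.
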